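\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\Ex}{\mathrm{Ex}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Round}{\mathrm{Round}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Sample Complexity of Recalibration in Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recalibration postprocesses a $K$-class predictor so that its calibration error is at most $\eps$ while its loss grows by at most $\delta$. We determine how many samples this requires. For every bounded proper loss, the answer is $\Theta(KB/\eps^2)$ for small $\eps$, up to an arbitrarily small fixed shift in $\delta$. Here $B$ is the number of predictions needed to quantize the loss to accuracy $\delta$. The lower bound applies to all algorithms, and its constants depend on neither $K$ nor the loss. Preserving accuracy therefore takes $\Theta(K^2/\eps^2)$ samples, and preserving the Brier score takes $\Theta(K^{1+\lceil 1/(4\delta)\rceil}/\eps^2)$. For the log loss the answer is $(\Theta(1)/\delta)^{(K-1)/2}/\eps^2$. Histogram binning attains these rates. We then give two algorithms that go beyond binning. The first is optimal up to logarithms for the Brier score at every tolerance $\delta$ when $K$ is fixed. The second reduces the cost for the log loss from exponential to quasi-polynomial in $K$ when the scores have a bounded density.
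\end{abstract}

\section{Introduction}
A classifier used for decisions should report probabilities that agree with the frequencies of the labels. Trained models often lack this property, called \emph{calibration}~\cite{guo}. The usual remedy is \emph{recalibration}, which learns a correction of the model's output from held-out data. Calibration alone is easy to obtain, since one can always predict the class frequencies. A useful method must also preserve the predictive performance of the model.

Fujisawa and Futami~\cite{ff} asked for recalibration methods whose calibration provably generalizes, particularly with many classes. They derived PAC-Bayes bounds through a binned estimator of the calibration error. For the full probability vector, their bound on the bias of this estimator decays as $n^{-1/(K+2)}$ under a Lipschitz assumption. They suggested that other nonparametric methods might avoid the limitations of binning. Gopalan, Hu and Rothblum~\cite{ghr} proved that \emph{testing} multiclass calibration needs exponentially many samples, and several works turn to weaker metrics to avoid this cost~\cite{ghr,bn}.

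These results do not determine the cost of recalibration itself. An algorithm need not measure the error of its input, because it chooses its own output. It can merge scores, add noise, and adapt both operations to the labels. A lower bound must allow for all of this. For a general loss there is a second difficulty: one prediction can be nearly optimal for many different scores, so a good output need not reveal the score it came from.

Our main result is a pair of matching bounds for every bounded proper loss and every $K$ (Theorem~\ref{thm:main}). The lower bound combines two observations. A calibrated prediction must pool about $K/\eps^2$ inputs whose labels are uncertain. A pool of that size is too large for a $K$-dimensional loss vector to overfit. Hence no algorithm retains much more predictive performance than a quantizer with about $n\eps^2/K$ values.

This gives the exact polynomial degree in $K$ for the top-$k$ error and the Brier score (Corollary~\ref{cor:K}). A separate argument gives the exponential cost for the log loss (Theorem~\ref{thm:log}). We then identify two situations in which one can do much better than binning: very small tolerances (Theorem~\ref{thm:brier}) and diffuse scores (Theorem~\ref{thm:density}). Section~\ref{sec:related} discusses earlier work and the sources of our techniques.

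\section{Preliminaries}
This section fixes the notation, the two performance measures, and the learning problem.

\subsection{Notations and Problem Setting}
Let $K\ge2$, $d=K-1$ and $[K]=\{1,\dots,K\}$. Let $\Delta\subset\mathbb R^K$ be the probability simplex, with vertices $\e_y$ and center $u$. A fixed classifier maps an input to a \emph{score} $Z\in\Delta$, and $Y\in[K]$ is the label. The law of $(Z,Y)$ is unknown. The letters $c,C$ denote positive constants that may change between occurrences.

\subsection{Calibration Metric and Proper Losses}
The canonical calibration error of a prediction $G\in\Delta$, written $\CE_K$ in \cite{ff}, is
\begin{equation}\label{eq:ce}
\CE(G)=\E\big\|\E[\e_Y\mid G]-G\big\|_1=\sup_{\psi:\Delta\to[-1,1]^K}\E\ip{\psi(G)}{\e_Y-G}.
\end{equation}
For a Borel loss $\ell:\Delta\times[K]\to[0,\infty]$, put $\ell(a,q)=\sum_yq_y\ell(a,y)$. The loss is \emph{proper} if
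\[
D(q,a)=\ell(a,q)-\ell(q,q)\ge0\qquad\text{for all }a,q\in\Delta.
\]
Examples are the Brier score $\|a-\e_y\|_2^2$, the log loss $-\log a_y$, and the top-$k$ error with a fixed rule for ties. The \emph{excess loss} of $G$ is $\Ex(G)=\E\ell(G,Y)-\E\ell(Z,Y)$. We only consider laws with $\E\ell(Z,Y)<\infty$.

\subsection{Postprocessing by Recalibration}
A learner receives $n$ independent copies of $(Z,Y)$ and a random seed. It returns a possibly randomized map $\eta$, that is, a Markov kernel on $\Delta$. Its prediction on a fresh score is $G\sim\eta(\cdot\mid Z)$. Both $\CE$ and $\Ex$ are computed with $\eta$ held fixed. The learner is an \emph{$(\eps,\delta)$-recalibrator} if, for every law of $(Z,Y)$,
\[
\E\,\CE\le\eps\qquad\text{and}\qquad\E\,\Ex\le\delta,
\]
where the expectations are over the sample and the seed. The \emph{sample complexity} $n_\ell(\eps,\delta)$ is the least $n\ge1$ for which such a learner exists.

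\section{Analysis of Recalibration for Multiclass Classification}\label{sec:main}
We first treat all bounded proper losses, and then the losses most used in practice.

\subsection{Sample Complexity for Bounded Proper Losses}
For a finitely supported distribution $\mu$ on $\Delta$, define
\[
Q_\mu(B)=\inf_{A\subset\Delta,\ 1\le|A|\le B}\ \E_{q\sim\mu}\min_{a\in A}D(q,a),
\qquad
B_\ell(\delta)=\min\Big\{B:\ \sup_\mu Q_\mu(B)\le\delta\Big\}.
\]
The first quantity is the objective of Bregman clustering~\cite{ban}. The second is the number of distinct predictions needed to come within $\delta$ of the Bayes risk when the distribution is known. Its definition involves neither samples nor calibration.

\begin{theorem}\label{thm:main}
Let $K\ge2$ and let $\ell$ be any proper loss with values in $[0,1]$. If $0<\gamma\le1/5$, $0<\eps\le\gamma^3/2$ and $\delta>2\eps$, then
\[
\frac{\gamma^4}{48}\cdot\frac{K\,\big(B_\ell(\delta+5\gamma)-1\big)}{\eps^2}
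\ \le\ n_\ell(\eps,\delta)\ \le\
\left\lceil\frac{2K\,B_\ell(\delta-2\eps)}{\eps^2}\right\rceil .
\]
The upper bound needs only $\delta>2\eps$. It is attained by histogram binning, and the returned map is deterministic. The lower bound holds even if the learner knows the law of $Z$ and is promised that $\CE(Z)\le2\gamma$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Thus binning, with bins adapted to the loss, is minimax optimal up to the slack $\gamma$. Randomized predictions and unlimited unlabeled data do not change this. The lower bound also covers high-probability guarantees, because a learner that meets both targets with probability $1-\eps$ is a $(3\eps,\delta+\eps)$-recalibrator.

\subsection{Dependence on the Number of Classes}
Evaluating $B_\ell$ gives exact orders in $K$.

\begin{corollary}\label{cor:K}
The following hold for all sufficiently large $K$ and sufficiently small $\eps$. The thresholds and the implied constants depend only on $\delta$ and $k$.
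\begin{enumerate}
\item For the top-$k$ error and $0<\delta<1/k$, we have $n_\ell(\eps,\delta)=\Theta(K^{k+1}/\eps^2)$.
\item For the Brier score and $0<\delta<1/4$ with $1/(4\delta)\notin\mathbb N$, we have
\[
n_\ell(\eps,\delta)=\Theta\big(K^{1+\lceil1/(4\delta)\rceil}/\eps^2\big).
\]
\end{enumerate}
\end{corollary}

For example, a Brier tolerance of $0.03$ costs $\Theta(K^{10}/\eps^2)$ samples. No algorithm has sample complexity polynomial in $K$, $1/\eps$ and $1/\delta$ jointly.

This last obstruction survives both a Lipschitz assumption and a continuous metric. Let $\mathrm{smCE}$ be the supremum in Eq.~\eqref{eq:ce} over those $\psi$ whose coordinates are $1$-Lipschitz for $\|\cdot\|_1$.

\begin{proposition}\label{prop:smooth}
Let $j=\lfloor1/(800\delta)\rfloor\ge1$, $K\ge2j$ and $n\le\frac15(K/(16j))^j$. Consider the laws for which $z\mapsto\E[\e_Y\mid Z=z]$ is $2$-Lipschitz for $\|\cdot\|_1$ on the support of $Z$. If a learner has $\E\,\Ex\le\delta$ for the Brier score on all of them, then $\E\,\mathrm{smCE}\ge1/100$ on one of them.
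\end{proposition}

Both statements are proved in Appendix~\ref{app:K}.

\medskip\noindent\textbf{Comparison with existing work:}
Testing calibration needs $e^{\Omega(K)}$ samples at a constant error level~\cite{ghr}. At any fixed Brier tolerance, Corollary~\ref{cor:K} shows that achieving calibration is exponentially cheaper than testing it. The polynomial bounds of \cite{ghr,bn} concern weaker metrics, whereas the corollary concerns the canonical error itself.

\subsection{Analysis for the Log Loss}
The log loss is unbounded and is sensitive to small probabilities. For this loss the curse of dimensionality is unavoidable.

\begin{theorem}\label{thm:log}
There are universal constants $c,C$ such that, for all $K\ge2$, $0<\eps\le1/500$ and $\eps^2\le\delta\le1$,
\[
(c/\delta)^{d/2}\,\eps^{-2}\ \le\ n_{\log}(\eps,\delta)\ \le\ (C/\delta)^{d/2}\,\eps^{-2}.
\]
\end{theorem}

The two bounds are proved in Appendices~\ref{app:lower} and~\ref{app:logupper}. For fixed $K$, the optimal common rate for the calibration error and the excess loss is therefore $n^{-2/(K+3)}$, with no smoothness assumption. For large $K$, this exponent is nearly twice the one in the estimation bound of \cite{ff}.

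\section{Recalibration beyond Binning}\label{sec:beyond}
The preceding lower bounds concern worst-case scores and tolerances that are not too small. We now show that both restrictions matter.

\subsection{The Complete Trade-off for the Brier Score}
Set $\Psi(\eps,\delta)=\delta^{-d/2}\eps^{-2}$ for $\delta\ge\eps^2$. For $\delta<\eps^2$, set
\begin{equation}\label{eq:psi}
\Psi(\eps,\delta)=\frac1{\eps^{d+2}}+\delta^{-d/2}\Big(\frac{\delta}{\eps^4}+\frac{\sqrt\delta}{\eps^2}\Big)+\frac{\delta^{-d/4}}{\eps^2}+\frac{\delta^{-d/3}}{\eps^{4/3}}.
\end{equation}

\begin{theorem}\label{thm:brier}
There are constants $c_K,C_K>0$ such that, for all $0<\eps\le1/500$ and $0<\delta\le1$,
\[
c_K\Psi(\eps,\delta)\ \le\ n_{\mathrm{Brier}}(\eps,\delta)\ \le\ C_K\Psi(\eps,\delta)\log^2(2/\delta).
\]
The logarithmic factor can be omitted when $\delta\ge\eps^2$.
\end{theorem}

The two bounds are proved in Appendices~\ref{app:lower} and~\ref{app:brierupper}. After dominated terms are dropped, Eq.~\eqref{eq:psi} becomes
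\[
\Psi\asymp
\begin{cases}
\eps^{-3}+\eps^{-2}\delta^{-1/4}+\eps^{-4/3}\delta^{-1/3},&K=2,\\
\eps^{-4}+\eps^{-4/3}\delta^{-2/3},&K=3,\\
\delta^{-d/2}\big(\delta\eps^{-4}+\sqrt\delta\,\eps^{-2}\big),&K\ge4.
\end{cases}
\]
In binary classification, $n$ samples thus give calibration error $\tilde O(n^{-1/3})$ together with excess loss $\tilde O(n^{-4/3})$. The usual analysis of a histogram with $n^{1/3}$ bins gives excess loss of order $n^{-2/3}$.

\subsection{Proposed Recalibration Algorithm}
Algorithm~\ref{alg} attains the upper bound. It starts on a grid that is too fine for the label frequencies to be learned, and tests calibration there. If the test fails, a small step along the noisy residuals lowers the Brier score. This gain pays for rounding to a coarser grid. The algorithm continues until a test passes or the grid is coarse enough for a histogram.

Here $\Round_t$ is an unbiased rounding to at most $B_t\asymp t^{-d/2}$ points with squared error at most $t$. It is defined in Appendix~\ref{app:brierupper}, together with the splitting rule and the estimate $\hat U$.

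\begin{algorithm}[ht]
\caption{Recalibration by testing and coarsening (each step uses fresh samples)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $t=\delta/2$ and $G=\Round_t(Z)$.
\WHILE{$t\le\eps^2/(216K)$}
\STATE Set $B=B_t$ and $\tau=\eps^2/(36KB)$. Let $m$ be the least integer for which $b=\min(m,B)$ satisfies $m\sqrt b\,\tau\ge100$ and $mb\tau^2\ge24t$.
\STATE Split the level sets of $G$ into at most $3B$ cells, each of mass at most $1/b$ with high probability. Let $J$ be the cell index.
\STATE Compute an estimate $\hat U$ of $U=\sum_j\|\rho_j\|_2^2$, where $\rho_j=\E[(\e_Y-G)\one\{J=j\}]$. If $\hat U\le2\tau$, \textbf{return} $G$.
\STATE Compute empirical means $\hat\rho_j$ from $m$ samples, and set $\alpha=b\min(1,m\tau/4)$.
\STATE Replace $G$ by $\Round_{2t}(\mathrm{Proj}_\Delta(G+\alpha\hat\rho_J))$, and $t$ by $2t$.
\ENDWHILE
\STATE \textbf{return} the histogram on the level sets of $G$, fitted on $\lceil B_t\max(8K/\eps^2,4/t)\rceil$ samples.
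\end{algorithmic}
\end{algorithm}

\subsection{Scores with a Bounded Density}
The hard distributions for Theorem~\ref{thm:log} have isolated scores. For diffuse scores, a randomized map avoids the exponential cost, whatever the conditional law of the labels. The map draws $\lceil2K/\delta\rceil$ artificial labels from $Z$ and predicts from their counts, using a low-degree polynomial estimate.

\begin{theorem}\label{thm:density}
Let $0<\eps,\delta\le1/2$ and $\Lambda\ge1$. Consider all laws in which $Z$ has density at most $\Lambda$ with respect to the uniform distribution on $\Delta$. For the log loss, some learner achieves $\E\,\CE\le\eps$ and $\E\,\Ex\le\delta$ on this class with
\[
n\le K^{C\delta^{-1}\log(K\Lambda/(\eps\delta))}
\]
samples, where $C$ is universal. In contrast, a learner whose maps take at most $B$ values needs $B\ge\frac12(16\delta)^{-d/2}$ to achieve $\E\,\Ex\le\delta$ on this class.
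\end{theorem}

The proof is in Appendix~\ref{app:density}. A histogram with a common default for empty bins takes at most $n+1$ values. For fixed $\delta<1/16$ it therefore needs $e^{\Omega(K)}$ samples, however its bins are chosen. For fixed $\eps,\delta,\Lambda$, our learner needs $K^{O(\log K)}$.

\section{Related work}\label{sec:related}
Histogram binning is due to Zadrozny and Elkan~\cite{ze}. Its calibration error and its cost in Brier score were analyzed for two classes in \cite{klm,ssh}. Gupta, Podkopaev and Ramdas~\cite{gpr} showed that distribution-free calibration requires coarsening the scores. Gupta and Ramdas~\cite{gr} described the curse of dimensionality for multiclass binning. Theorem~\ref{thm:main} quantifies the necessary coarsening for every algorithm and every bounded proper loss. We know of no earlier matching bounds for canonical multiclass recalibration.

Bairaktari and Nguyen~\cite{bn} preserve the Brier score with polynomially many samples for a binned $\ell_p$ error with $p>1$. Their discretization exploits the sparsity of rounded probability vectors, as does our upper bound in Corollary~\ref{cor:K}. Hu, Tian and Yang~\cite{hty} proved that online binary recalibration with $\delta=\eps^2$ takes $\Theta(\eps^{-3})$ rounds. Theorem~\ref{thm:brier} has the same value at that point, and covers all $K$ and $\delta$ for independent samples.

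Several of our tools have precedents. Freezing a random label at each point of a large finite set appears in \cite{barber,ghr}. Hiding small offsets at separated base values appears in lower bounds for multicalibration and calibrated multiaccuracy~\cite{clnr,lnr}. The heavy atoms in Appendix~\ref{app:lower} and the splitting of bins come from closeness testing~\cite{cdvv,dk}. Algorithm~\ref{alg} uses a quadratic test related to that of \cite{tcal}, and a residual update in the spirit of \cite{hkrr}. Ciosek et al.~\cite{crgf} combine perturbed scores with polynomial regression in one and two dimensions. The spectrum used for Theorem~\ref{thm:density} is classical; see \cite{kz}.

\section{Conclusion and Limitations}
The cost of recalibration is $K/\eps^2$ samples for each prediction value that the loss requires. Whether this is polynomial or exponential in $K$ depends on the loss to be preserved. Binning can be improved when the tolerance is very small or the scores are diffuse.

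Theorem~\ref{thm:main} has an additive slack in $\delta$, so it does not give sharp rates as $\delta\to0$ for every loss. Theorem~\ref{thm:brier} has a logarithmic gap and constants that depend on $K$. We do not know whether the exponent in Theorem~\ref{thm:density} is optimal, and its density assumption can fail for very confident classifiers. We have not evaluated the algorithms experimentally.

\appendix

\section{Additional preliminaries}
\textbf{Histograms.} If $G$ is a function of a random variable $J$, Jensen's inequality gives
\begin{equation}\label{eq:coarse}
\CE(G)\le\E\|\E[\e_Y\mid J]-G\|_1.
\end{equation}
Suppose $J$ takes at most $B$ values, with masses $\pi_j$ and label distributions $p_j$. Let $N_j$ of the $n$ samples fall in bin $j$. The histogram predicts their empirical label distribution $\hat p_j$, or $u$ if $N_j=0$. In both cases $\E[\|\hat p_j-p_j\|_2^2\mid N_j]\le2/(N_j+1)$. We also have
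\begin{equation}\label{eq:binom}
\E\frac{\pi}{N+1}\le\frac1{n+1}\qquad\text{for }N\sim\mathrm{Bin}(n,\pi).
\end{equation}
Together with Cauchy--Schwarz, these give
\begin{equation}\label{eq:hist}
\E\sum_j\pi_j\|\hat p_j-p_j\|_2^2\le\frac{2B}n,\qquad
\E\sum_j\pi_j\|\hat p_j-p_j\|_1\le\sqrt{\frac{2KB}n}.
\end{equation}

\noindent\textbf{Volumes.} In the hyperplane $\sum_yv_y=0$, the $\ell_1$ ball of radius $r$ is $\frac r2(\Delta-\Delta)$. The Rogers--Shephard inequality~\cite{rs} states that $\mathrm{vol}(S-S)\le\binom{2d}d\mathrm{vol}(S)$ for every $d$-dimensional convex body $S$. Hence
\begin{equation}\label{eq:vol}
\mathrm{vol}(\text{$\ell_1$ ball of radius $r$})\le(2r)^d\,\mathrm{vol}(\Delta).
\end{equation}

\section{Proof of Theorem~\ref{thm:main} (Bounded proper losses)}\label{app:main}
For $0<\theta\le1$, divide $[0,1]^K$ into at most $(2/\theta)^K$ cubes of side at most $\theta$. For each cube containing a loss vector $\ell(a,\cdot)$, select one such $a$. This gives a set $A_\theta$ of size at most $(2/\theta)^K$ and a measurable map $g\mapsto a(g)\in A_\theta$ with $|\ell(g,y)-\ell(a(g),y)|\le\theta$ for all $y$.

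\subsection{Upper bound}
We may assume $\eps\le2$. Put $B=B_\ell(\delta-2\eps)$ and $\theta=\eps/2$. Consider the following game. The minimizer chooses a map $\phi:A_\theta\to\Delta$ with at most $B$ values. The maximizer chooses $(a,y)\in A_\theta\times[K]$. The payoff is $\ell(\phi(a),y)-\ell(a,y)$.

Fix a mixed strategy of the maximizer, and let $q(a)$ be the law of $y$ given $a$. By properness, the expected payoff is at most $\E D(q(a),\phi(a))$. By the definition of $B$, its infimum over $\phi$ is at most $\delta-2\eps$. The payoff vectors form a bounded subset of a finite-dimensional space. The minimax theorem therefore gives a finitely supported random $\phi$ whose expected payoff is at most $\delta-3\eps/2$ for every $(a,y)$. Consequently,
\[
\E_\phi\,\ell(\phi(a(z)),y)\le\ell(z,y)+\delta-\eps\qquad\text{for all }z,y.
\]
Draw $\phi$ once, and fit the histogram on the level sets of $z\mapsto\phi(a(z))$ with $n\ge2KB/\eps^2$ samples. Eqs.~\eqref{eq:coarse} and~\eqref{eq:hist} give $\E\,\CE\le\eps$. Let $a_j$ be the value of $\phi$ on bin $j$. Since $\ell(\hat p_j,\hat p_j)\le\ell(a_j,\hat p_j)$,
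\[
\ell(\hat p_j,p_j)-\ell(a_j,p_j)\le\ip{\ell(\hat p_j,\cdot)-\ell(a_j,\cdot)}{p_j-\hat p_j}\le\|p_j-\hat p_j\|_1.
\]
Fitting thus adds at most $\eps$ to the expected loss, so $\E\,\Ex\le\delta$. \qed

\subsection{Lower bound}
The first lemma says that random labels do not average out until more than $K$ of them are pooled.

\begin{lemma}\label{lem:pool}
Let $y_1,\dots,y_m$ be independent and uniform on $[K]$, and let $w_i\ge0$. Let $\xi$ be an independent integrable vector whose coordinates sum to zero. Then
\[
\E\Big\|\xi+\sum_iw_i(\e_{y_i}-u)\Big\|_1\ge\frac{\sum_iw_i}{2\sqrt{1+3m/K}}.
\]
\end{lemma}
\begin{proof}
Assume $m\ge1$. Let $\hat p$ be the empirical distribution of the $y_i$, and let $T=\mathrm{sign}(\hat p-u)$ coordinatewise. By symmetry $\E T$ has equal coordinates, so $\E\ip T\xi=0$. By exchangeability, $\E\ip T{\e_{y_i}-u}=\E\|\hat p-u\|_1$ for each $i$. The left side is therefore at least $(\sum_iw_i)\,\E\|\hat p-u\|_1$.

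Let $V$ be a centered $\mathrm{Bin}(m,1/K)$ variable, with variance $v=m(K-1)/K^2$. Since $\E V^4\le3v^2+v$, H\"older's inequality gives $\E|V|\ge v/\sqrt{1+3v}$. Hence
\[
\E\|\hat p-u\|_1=\frac Km\E|V|\ge\frac{1-1/K}{\sqrt{1+3m/K}}.\qedhere
\]
\end{proof}

The second lemma gives a benchmark that no single prediction improves by much.

\begin{lemma}\label{lem:greedy}
For every $\mu$ and $B\ge1$, there is $r:\Delta\to[0,1]$ with $\E_\mu r\ge Q_\mu(B)$ such that the functions $h_a(q)=(r(q)-D(q,a))_+$ satisfy $\E_\mu h_a\le1/B$ for all $a\in\Delta$.
\end{lemma}
\begin{proof}
Start from $r\equiv1$. While some $a$ has $\E_\mu h_a>1/B$, replace $r$ by $\min(r,D(\cdot,a))$. Each step lowers $\E_\mu r$ by more than $1/B$, so there are fewer than $B$ steps. Since $D\le1$, the final $r$ has $\E_\mu r\ge Q_\mu(B)$.
\end{proof}

Take an $(\eps,\delta)$-recalibrator with $n$ samples. We may assume $B=B_\ell(\delta+5\gamma)-1\ge1$. Choose $\mu$ with $Q_\mu(B)>\delta+5\gamma$, and take $r$ and $h_a$ from Lemma~\ref{lem:greedy}.

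\medskip\noindent\textbf{The hard distributions.}
Fix any $q_1,\dots,q_n\in\Delta$, and put $H=\max_{a\in A_\gamma}\sum_ih_a(q_i)$. Draw hidden labels $y_1,\dots,y_n$ independently and uniformly. To generate an observation, draw $X$ uniformly from $[n]$ and set $Z=q_X$. With probability $\gamma$ set $Y=y_X$; in this case we say that $X$ is \emph{revealed}. Otherwise draw $Y$ from $q_X$. The label distribution at index $i$ is thus
\[
p_i=(1-\gamma)q_i+\gamma\e_{y_i}.
\]
The law of $Z$ does not depend on the hidden labels, and $\CE(Z)\le2\gamma$.

Let $\mathcal F$ record the learner's seed and, for each training observation, its index, its label, and whether it revealed the index. Let $S$ be the set of indices not revealed in training. Then $\E|S^c|\le\gamma n$. Given $\mathcal F$, the labels $(y_i)_{i\in S}$ are still independent and uniform, and the law of a fresh pair $(X,G)$ is fixed. Define
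\[
w_i(g)=\Pr(X=i\mid G=g,\mathcal F),\qquad
\mathcal E(g)=\E\Big[\big\|\textstyle\sum_iw_i(g)p_i-g\big\|_1\ \Big|\ \mathcal F\Big].
\]
By Fubini's theorem, $\E\,\mathcal E(G)=\E\,\CE\le\eps$.

\medskip\noindent\textbf{Calibration limits the improvement over $r$.}
For $I\subset S$, the vector $\sum_iw_i(g)p_i-g$ equals $\gamma\sum_{i\in I}w_i(g)(\e_{y_i}-u)$ plus a zero-sum vector that is independent of $(y_i)_{i\in I}$ given $\mathcal F$. Lemma~\ref{lem:pool} yields
\[
\sum_{i\in I}w_i(g)\le\frac{2\mathcal E(g)}\gamma\sqrt{1+3|I|/K}.
\]
Apply this to $I_t=\{i\in S:h_{a(g)}(q_i)>t\}$, where $a(g)\in A_\gamma$, and integrate over $t\in[0,1]$. Since $\int_0^1|I_t|\,dt\le H$, concavity gives
\[
\sum_{i\in S}w_i(g)\,h_{a(g)}(q_i)\le\frac{2\mathcal E(g)}\gamma\sqrt{1+3H/K}.
\]
The event $X\notin S$ has probability at most $\gamma$. Hence
\[
\E\,h_{a(G)}(q_X)\le\gamma+\frac{2\eps}\gamma\sqrt{1+3H/K}.
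\]
For every $i$ and $g$,
\[
\ell(g,p_i)-\ell(q_i,p_i)\ \ge\ D(q_i,g)-2\gamma\ \ge\ r(q_i)-h_{a(g)}(q_i)-3\gamma.
\]
Taking expectations, we obtain
\begin{equation}\label{eq:key}
\delta\ge\frac1n\sum_ir(q_i)-4\gamma-\frac{2\eps}\gamma\sqrt{1+3H/K}.
\end{equation}

\noindent\textbf{Choosing the scores.}
Eq.~\eqref{eq:key} holds for every $q_1,\dots,q_n$. Now draw them independently from $\mu$. Since $e^x\le1+2x$ on $[0,1]$,
\[
\E H\le\log\sum_{a\in A_\gamma}\E e^{\sum_ih_a(q_i)}\le K\log\frac2\gamma+\frac{2n}B.
\]
Average Eq.~\eqref{eq:key}, using Jensen's inequality and $\E_\mu r>\delta+5\gamma$. This gives
\[
\frac{\gamma^4}{4\eps^2}<1+3\log\frac2\gamma+\frac{6n}{KB}.
\]
Our assumptions imply $1+3\log(2/\gamma)\le1/(2\gamma^2)\le\gamma^4/(8\eps^2)$. Therefore $n\ge\gamma^4KB/(48\eps^2)$. \qed

\section{Proofs of Corollary~\ref{cor:K} and Proposition~\ref{prop:smooth} (Many classes)}\label{app:K}
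For the corollary it suffices to find the order of $B_\ell$, because the claimed exponents are locally constant in $\delta$. For the Brier score, Theorem~\ref{thm:main} is applied to half of the loss.

\medskip\noindent\textbf{Top-$k$ error.}
One prediction for each $k$-subset gives $B_\ell(\delta)\le\binom Kk$. Conversely, let $q\sim\mu$ be the uniform distribution on a uniformly random $k$-subset. Then $D(q,a)\ge1/k$ unless $a$ selects that subset. Thus $Q_\mu(B)\ge(1-B/\binom Kk)/k$, and $B_\ell(\delta)\ge(1-k\delta)\binom Kk$.

\medskip\noindent\textbf{Brier score.}
Here $D(q,a)=\|q-a\|_2^2$. Let $t=\lceil1/(4\delta)\rceil\ge2$, so that $1/(4t)<\delta<1/(4(t-1))$.

Suppose the $t$ largest coordinates of $q$ have total mass $x$. Every other coordinate is at most $x/t$, so their squares sum to at most $x(1-x)/t\le1/(4t)$. Set these other coordinates to zero, round the largest $t$ down to multiples of $\theta$, and project onto $\Delta$. There are at most $K^t(1+1/\theta)^t$ outcomes, and the squared error is at most $1/(4t)+t\theta^2$. A small $\theta=\theta(\delta)$ gives $B_\ell(\delta)=O(K^t)$.

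Conversely, let $q\sim\mu$ be uniform on a uniformly random subset of size $s=2(t-1)$. Choose $0<\theta<1/s$ with $\delta'=(t-1)(1/s-\theta)^2>\delta$. Any $a\in\Delta$ has at most $1/\theta$ coordinates above $\theta$. The subset contains $t$ or more of them with probability at most $(s/(\theta K))^t$. Otherwise it contains at least $t-1$ coordinates with $a_y\le\theta$, and then $D(q,a)\ge\delta'$. Hence
\[
Q_\mu(B)\ge\delta'\big(1-B\,(s/(\theta K))^t\big),
\]
which gives $B_\ell(\delta)=\Omega(K^t)$. \qed

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:smooth}.}
Put $k=2j$ and $\theta=1/20$, so that $\delta\le\theta^2/k$. Greedy selection gives $M$ subsets of size $k$ with pairwise intersections of size at most $j$, where
\[
M\ge\frac{\binom K{2j}}{\binom{2j}j\binom{K-j}j}=\frac{\binom Kj}{\binom{2j}j^2}\ge\Big(\frac K{16j}\Big)^j.
\]
Let $q_x$ be uniform on subset $x$. These points have pairwise $\ell_1$ distance at least $1$. Let $v_x$ equal $1/k$ on half of subset $x$, $-1/k$ on the other half, and zero elsewhere. Take $X$ uniform on $[M]$, $Z=q_X$, and label distributions $p_x=q_x+\theta\sigma_xv_x$ with independent uniform signs $\sigma_x$. The Lipschitz condition holds for all signs.

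We have $\E\|G-p_X\|_2^2\le\delta+\theta^2/k\le2\theta^2/k$. Moreover, $\|G-p_X\|_1=2\|(p_X-G)_+\|_1\le2\sqrt k\,\|G-p_X\|_2$. Therefore $\E\|G-q_X\|_1\le4\theta=1/5$. Put
\[
\phi_x(g)=\big(\tfrac12-\|g-q_x\|_1\big)_+,\qquad
\psi(g)=\sum_{x\text{ not in the sample}}\sigma_x\,\phi_x(g)\,kv_x.
\]
The $\phi_x$ are positive on disjoint balls, so $\psi$ is admissible for $\mathrm{smCE}$. The signs in this sum are independent of the learned map. Terms with $x\ne X$ thus have mean zero, and
\[
\E\ip{\psi(G)}{\e_Y-G}=\theta\,\E\big[\phi_X(G)\one\{X\text{ not in the sample}\}\big]\ge\theta\Big(\frac3{10}-\frac n{2M}\Big)\ge\frac1{100}.
\]
The bound on $\E\,\mathrm{smCE}$ therefore holds for some fixed signs. \qed

\section{Lower bounds in Theorems~\ref{thm:log} and~\ref{thm:brier}}\label{app:lower}

\subsection{A common construction}
Take an $(\eps,\delta)$-recalibrator with $n$ samples. Put $s=50\eps\le1/10$. Fix $r>0$ and $0<\lambda\le1/(100s^2)$, and let $\kappa=\min(1,\lambda)$.

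Choose a maximal set $q_1,\dots,q_M\in(\Delta+u)/2$ with pairwise $\ell_1$ distances greater than $2r$. By Eq.~\eqref{eq:vol}, $M\ge(8r)^{-d}$. Let $v$ have $\lfloor K/2\rfloor$ coordinates equal to $1/K$, as many equal to $-1/K$, and any remaining coordinate zero. Then
\[
K\|v\|_2^2=\|v\|_1\in[2/3,1],\qquad|v_y|\le2q_{x,y},\qquad\sum_yv_y^2/q_{x,y}\le2.
\]
Independently for each $x$, draw a uniform sign $\sigma_x$ and $h_x\sim\mathrm{Bernoulli}(\kappa)$. Put $\omega_x=1+h_x/\kappa$ and $W=\frac1M\sum_x\omega_x$, so that $W\ge1$ and $\E W=2$. The data law is
\[
\Pr(Z=q_x,\,Y=y)=\frac{\omega_xq_{x,y}+s\sigma_xv_y}{MW}.
\]
We observe counts $N_{x,y}=L_{x,y}+H_{x,y}$. Given $(\sigma,h)$, the \emph{light} and \emph{heavy} counts are independent, with
\[
L_{x,y}\sim\mathrm{Poi}\big(\lambda(q_{x,y}+s\sigma_xv_y)\big),\qquad H_{x,y}\sim\mathrm{Poi}\big(\lambda h_xq_{x,y}/\kappa\big).
\]
This is a sample of size $\mathrm{Poi}(\lambda MW)$ from the data law. Run the learner on $n$ randomly chosen observations if there are that many. Otherwise return the identity map. Call the resulting map $\eta$, and put
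\[
A=\E\,\frac1M\sum_x\eta\big(\{g:\|g-q_x\|_1\le r\}\mid q_x\big).
\]
The identity has no excess loss, so $\E[W\,\Ex]\le2\delta$.

Let $\tilde\sigma_x=\E[\sigma_x\mid N,h]$. Pinsker's inequality, data processing for mutual information, and the bound $\KL(\mathrm{Poi}(a)\|\mathrm{Poi}(b))\le(a-b)^2/b$ give
\begin{equation}\label{eq:info}
\E\tilde\sigma_x^2\le2I(\sigma_x;L_x)\le2\lambda s^2\sum_yv_y^2/q_{x,y}\le4\lambda s^2.
\end{equation}

\begin{lemma}\label{lem:decode}
If $A\ge1/2$, then $n>\lambda M/100$.
\end{lemma}
\begin{proof}
Suppose $\lambda M\ge100n$. Given $(\sigma,h)$, Chebyshev's inequality shows that the identity is returned with probability at most $1/50$. Its calibration error is at most $s$. Thus $\E[W\,\CE]\le2(\eps+s/50)=2s/25$.

Use $\psi(g)=\frac K2v\sum_x(\sigma_x-\tilde\sigma_x)\one\{\|g-q_x\|_1\le r\}$ in Eq.~\eqref{eq:ce}. This gives
\[
W\,\CE\ge\frac1M\sum_x\int\ip{\psi(g)}{\omega_x(q_x-g)+s\sigma_xv}\,\eta(dg\mid q_x).
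\]
Given $N$, $h$ and $\eta$, the signs are independent with means $\tilde\sigma_x$. Only the terms $(\sigma_x-\tilde\sigma_x)\sigma_x$ have nonzero conditional mean, namely $1-\tilde\sigma_x^2$. By Eq.~\eqref{eq:info}, $\E[W\,\CE]\ge\frac s3(A-\frac1{25})$. Hence $A\le7/25$.
\end{proof}

\subsection{The log loss}
Take $\lambda=1/(100s^2)\ge1$. Then $\omega_x=W=2$, and the label distribution at $q_x$ is $p_x=q_x+s\sigma_xv/2$. We have $\KL(p_x\|q_x)\le s^2/2$. Writing $Z=q_X$, it follows that $\E\,\KL(p_X\|G)\le\delta+s^2/2$. By Pinsker's inequality, $\E\|G-Z\|_1^2\le4\delta+3s^2$.

With $r^2=8\delta+6s^2\le C\delta$, Markov's inequality gives $A\ge1/2$. Lemma~\ref{lem:decode} yields $n\ge c\,\eps^{-2}(8r)^{-d}$. This is the lower bound of Theorem~\ref{thm:log}. \qed

\subsection{The Brier score: the gain from learning is small}
Write $\bar\sigma_x=\E[\sigma_x\mid N]$ and $\bar\omega_x=\E[\omega_x\mid N]\ge1$. We claim that
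\begin{equation}\label{eq:gain}
\E[\bar\sigma_x^2/\bar\omega_x]\le28\kappa\lambda s^2.
\end{equation}
Jensen's inequality and Eq.~\eqref{eq:info} give $\E\bar\sigma_x^2\le4\lambda s^2$, which settles the case $\lambda\ge1$.

Let $\lambda<1$. If there is no observation at $q_x$, then $\bar\sigma_x=0$. Otherwise, for either sign, the likelihood ratio of $h_x=1$ to $h_x=0$ is
\[
e^{-1}\prod_y\Big(1+\frac{q_{x,y}}{\lambda(q_{x,y}+s\sigma_xv_y)}\Big)^{N_{x,y}}\ge\frac1{2e\lambda}.
\]
The posterior probability of $h_x=1$ is then at least $1/(1+2e)\ge1/7$. So $\bar\omega_x\ge1/(7\kappa)$, which proves Eq.~\eqref{eq:gain}.

Next, with $\xi=g-q_x$,
\begin{equation}\label{eq:exid}
W\,\Ex=\frac1M\sum_x\int\big(\omega_x\|\xi\|_2^2-2s\sigma_x\ip v\xi\big)\,\eta(dg\mid q_x).
\end{equation}
Given $N$, the mean of the integrand is at least $\frac12\bar\omega_x\|\xi\|_2^2-2s^2\bar\sigma_x^2/\bar\omega_x$. Therefore
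\[
\E\,\frac1M\sum_x\int\|\xi\|_1^2\,\eta(dg\mid q_x)\le K(4\delta+112\kappa\lambda s^4).
\]
For any $t\ge\delta$, choose
\[
r^2=232Kt,\qquad\lambda=\min\Big\{\frac1{100s^2},\ \max\Big(\frac t{s^4},\frac{\sqrt t}{s^2}\Big)\Big\}.
\]
Then $\kappa\lambda s^4\le t$, so $A\ge1/2$ and $n\ge c_K\lambda t^{-d/2}$. For $\delta\ge\eps^2$, the choice $t=\delta$ gives the required bound. For $\delta<\eps^2$, the choices $t=\eps^2$ and $t=\delta$ give all terms of Eq.~\eqref{eq:psi} except the last two.

\subsection{The Brier score: miscalibration is hard to detect}
Let $P_0$ denote the same experiment with $s$ replaced by $0$ in the data law, and take $r^2=8K\delta$. Under $P_0$, Eq.~\eqref{eq:exid} and Markov's inequality show that the value of $A$ is at least $3/4$. Thus $A\ge1/2$ in the original experiment whenever the two laws of $N$ are within total variation $1/4$.

Both laws are products over $x$. We show that the $\chi^2$ divergence of each factor is at most $C\kappa\lambda^2s^4$. Drop the index $x$, and write $|L|,|H|,|N|$ for total counts. The likelihood ratio of the light counts is
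\[
R=\E_\sigma\prod_y(1+s\sigma v_y/q_y)^{L_y},
\]
and that of the observed counts is $\E_0[R\mid N]$. We have
\[
\E_0(R-1)^2=\cosh\Big(\lambda s^2\sum_yv_y^2/q_y\Big)-1\le C\lambda^2s^4,
\]
which settles the case $\lambda\ge1$.

Let $\lambda<1$. Expanding the product shows that $R=1$ when $|L|\le1$, and that $|R-1|\le4s^22^{|L|}$ always. Under $P_0$, condition on $N$ with $|N|=k\ge2$. The posterior odds of $h=0$ are at most $e\lambda^{k-1}\le e\lambda$. Given $h=1$, each observation is light independently with probability $\lambda/(1+\lambda)$. Hence
\[
P_0(|L|\ge2\mid N)\le e\lambda+k^2\lambda^2\le2\lambda k^2.
\]
Apply Cauchy--Schwarz given $N$. Since $H$ is independent of $L$ and $\E_0|H|^2\le2$,
\[
\E_0\big(\E_0[R-1\mid N]\big)^2\le2\lambda\,\E_0\big[|N|^2(R-1)^2\big]\le C\lambda s^4\sum_{j\ge2}\frac{(4\lambda)^j(j^2+2)}{j!}\le C\lambda^3s^4.
\]

The KL divergence between the two laws of $N$ is therefore at most $CMs^4\min(\lambda^2,\lambda^3)$. Take $\lambda=c\max\{(Ms^4)^{-1/2},(Ms^4)^{-1/3}\}$ with $c$ small. Then $\lambda\le1/(100s^2)$, and the total variation is at most $1/4$ by Pinsker's inequality. Lemma~\ref{lem:decode} gives
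\[
n\ge c\big(M^{1/2}\eps^{-2}+M^{2/3}\eps^{-4/3}\big).
\]
Since $M\ge c_K\delta^{-d/2}$, these are the last two terms of Eq.~\eqref{eq:psi}. \qed

\section{Upper bounds in Theorems~\ref{thm:log} and~\ref{thm:brier}}

\subsection{The log loss}\label{app:logupper}
Put $h^2=\delta/(10K)$ and $z'_y=z_y+h^2$. Let $j\ge1$ satisfy $j^2h^2\le z'_y<(j+1)^2h^2$. Round $z'_y$ at random to one of these two endpoints, called $\tilde a_y$, so that $\E\log\tilde a_y=\log z'_y$. The range of $\log\tilde a_y$ has length at most $2/j$. By Hoeffding's lemma,
\[
\E\tilde a_y\le z'_ye^{1/(2j^2)}\le z'_y(1+j^{-2})\le z_y+5h^2.
\]
Let $a=\tilde a/\|\tilde a\|_1$. For every $y$ with $z_y>0$, we get $\E\log(z_y/a_y)\le\log\E\|\tilde a\|_1\le\delta/2$.

Next we count the values of $a$. The integer vector $(\sqrt{\tilde a_y}/h)_y$ is within $\ell_\infty$ distance $2$ of the Euclidean sphere of radius $1/h$. Its unit cube lies within Euclidean distance $\frac52\sqrt K$ of that sphere. The unit ball of $\mathbb R^K$ has volume at most $(2\pi e/K)^{K/2}$. So the number $B$ of values satisfies
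\[
B\le5K(2\pi e)^{K/2}\big(\sqrt{10/\delta}+5/2\big)^d\le(C/\delta)^{d/2}.
\]
Use these values as bins. In a bin with $N$ samples, of which $N_y$ have label $y$, predict $\hat p_y=(N_y+1)/(N+K)$. Jensen's inequality and Eq.~\eqref{eq:binom} give
\[
\E[\KL(p\|\hat p)\mid N]\le\log\frac{N+K}{N+1}\le\frac d{N+1}.
\]
Hence $\E\sum_j\pi_j\KL(p_j\|\hat p_j)\le dB/n$. For $n\ge2dB/\eps^2$, the expected excess loss is at most $\delta/2+\eps^2/2\le\delta$. Pinsker's inequality and Eq.~\eqref{eq:coarse} give $\E\,\CE\le\eps$. \qed

\subsection{The Brier score}\label{app:brierupper}
Implied constants in this subsection depend on $K$. Put $\beta=\delta^2/8$. The randomness in the current map is drawn afresh for every sample.

\medskip\noindent\textbf{Rounding.}
Let $k=\lceil\sqrt{K/t}\rceil$, $F_y=z_1+\dots+z_y$ with $F_0=0$, and $V$ be uniform on $[0,1)$. Define
\[
\Round_t(z)_y=\big(\lfloor kF_y+V\rfloor-\lfloor kF_{y-1}+V\rfloor\big)/k.
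\]
This vector lies in $\Delta$, has mean $z$, and is within $1/k$ of $z$ in each coordinate. It takes at most $B_t=(k+1)^d$ values. For every label, it raises the expected Brier score by at most $t$.

\medskip\noindent\textbf{Splitting.}
Estimate the mass $\pi$ of each level set of $G$ by its frequency $\hat\pi$ in $\lceil8b\log(B/\beta)\rceil$ samples. Give that level set $\lfloor2b\hat\pi\rfloor+1$ cells, and assign each of its observations to one of them uniformly at random. There are at most $B+2b\le3B$ cells. By a Chernoff bound, with probability at least $1-\beta$ every level set with $\pi>1/b$ has $\hat\pi\ge\pi/2$. All cells then have mass at most $1/b$. We assume this event in the next two steps.

\medskip\noindent\textbf{Testing.}
Let $R=\e_Y-G$, so that $\|R\|_2^2\le2$. On $m$ samples, form the U-statistic with kernel $\one\{J=J'\}\ip R{R'}$. Its mean is $U$, and its variance is at most
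\[
\frac4m\E\ip R{\rho_J}^2+\frac4{m^2}\E\big[\one\{J=J'\}\ip R{R'}^2\big]
\le\frac{8U}{mb}+\frac{16}{m^2b}\le\frac14\max(\tau,U/3)^2.
\]
The last step uses $m\sqrt b\,\tau\ge100$. Let $\hat U$ be the median of $O(\log(1/\beta))$ independent copies. With probability at least $1-\beta$, the algorithm stops only if $U\le3\tau$ and continues only if $U\ge\tau$.

Call an iteration \emph{good} if both splitting and testing succeed. If a good iteration stops, Eq.~\eqref{eq:coarse} gives
\[
\CE(G)\le\sum_j\|\rho_j\|_1\le\sqrt{3KBU}\le\eps/2.
\]

\noindent\textbf{Updating.}
Suppose a good iteration continues, so that $U\ge\tau$. We have $\E\hat\rho_j=\rho_j$ and $\sum_j\E\|\hat\rho_j\|_2^2\le U+2/m$. Adding $\alpha\hat\rho_J$ therefore changes the expected Brier score by at most
\[
-2\alpha U+\frac{\alpha^2}b\Big(U+\frac2m\Big)\le-\frac{\alpha\tau}2=-\min\Big(\frac{b\tau}2,\frac{mb\tau^2}8\Big)\le-3t.
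\]
The last step uses $mb\tau^2\ge24t$, $B\tau=\eps^2/(36K)\ge6t$, and $m\tau\ge\sqrt{24t}\ge6t$. Euclidean projection onto $\Delta$ does not raise the loss, and rounding adds at most $2t$. The net change is at most $-t$.

\medskip\noindent\textbf{Total error.}
Let $t'$ be the value of $t$ after the loop. By Eq.~\eqref{eq:hist}, the final histogram has expected calibration error at most $\eps/2$ and adds at most $t'/2$ to the expected loss. If the loop is never entered, both targets are met, since the expected excess loss is at most $3\delta/4$.

Otherwise $\delta<\eps^2$. Count the histogram as part of the last iteration, whose parameter is $t'/2$. Every good iteration then has nonpositive expected cost, and any iteration costs at most $2$. There are at most $\log_2(2/\delta)\le1/\delta$ iterations, each bad with probability at most $2\beta$. Therefore
\[
\E\,\Ex\le\frac\delta2+\frac{4\beta}\delta=\delta,\qquad\E\,\CE\le\frac\eps2+\frac{4\beta}\delta\le\eps.
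\]

\noindent\textbf{Sample size.}
The final histogram uses $O(\eps^{-2}\max(\delta,\eps^2)^{-d/2})$ samples. This is the whole cost when $\delta\ge\eps^2$. Each iteration uses $O(m\log(2/\delta))$ samples, where
\[
m=O\Big(\frac{B_t^{1/2}}{\eps^2}+\frac{B_t^{2/3}}{\eps^{4/3}}+\frac{B_t\,t}{\eps^4}+\frac{B_t\sqrt t}{\eps^2}\Big).
\]
Up to constants, each term is a power of $t\in[\delta/2,\eps^2]$, so it is largest at an endpoint. At both endpoints it is $O(\Psi(\eps,\delta))$. Summing over the iterations completes the proof. \qed

\section{Proof of Theorem~\ref{thm:density} (Bounded density)}\label{app:density}
\textbf{Artificial labels preserve the loss.}
Let $m=\lceil2K/\delta\rceil$ and $W\sim\mathrm{Multinomial}(m,Z)$. By Jensen's inequality and Eq.~\eqref{eq:binom}, for all $z,y$ with $z_y>0$,
\[
\E\Big[\log\frac{z_y(m+K)}{W_y+1}\ \Big|\ Z=z\Big]\le\log\frac{m+K}{m+1}\le\frac\delta2.
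\]
So the prediction $((W_y+1)/(m+K))_y$ has excess loss at most $\delta/2$. The same holds for the optimal function of $W$, which is $p(W)=\E[\e_Y\mid W]$. It remains to estimate $p$.

\medskip\noindent\textbf{High degrees are damped.}
Let $\nu$ be the uniform distribution on $\Delta$, and let $\nu'$ be the law of $W$ when $Z\sim\nu$. Define the contraction $T:L^2(\nu)\to L^2(\nu')$ by $T\phi(w)=\E_\nu[\phi(Z)\mid W=w]$. Let $V_k$ be the space of polynomials on $\Delta$ of degree at most $k$. Its dimension is $\binom{k+d}d\le K^k$.

The conditional law of $Z$ is Dirichlet with parameters $w_y+1$. Hence a monomial $z^a$ of degree $k$ satisfies
\[
Tz^a=\frac{\prod_y(w_y+1)\cdots(w_y+a_y)}{(m+K)\cdots(m+K+k-1)}.
\]
The factorial moments of the multinomial distribution now show that $T^*Tz^a-\lambda_kz^a\in V_{k-1}$, where
\[
0\le\lambda_k=\prod_{i=0}^{k-1}\frac{m-i}{m+K+i}\le\Big(\frac m{m+K}\Big)^k\le e^{-k\delta/4}.
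\]
Since $T^*T$ is self-adjoint, it acts as $\lambda_k$ on $V_k\cap V_{k-1}^\perp$. Polynomials are dense in $L^2(\nu)$, so $\|T\phi\|^2\le e^{-k\delta/4}\|\phi\|^2$ whenever $\phi\perp V_k$.

\medskip\noindent\textbf{The estimator.}
Let $f_y$ be the $\nu$-density of $\Pr(Z\in\cdot\,,Y=y)$. Since $\sum_yf_y\le\Lambda$, we have $\sum_y\|f_y\|^2\le\Lambda$. The function $F_y=Tf_y$ is the $\nu'$-density of $\Pr(W\in\cdot\,,Y=y)$. Thus $p=F/\|F\|_1$, and $W$ has $\nu'$-density $\|F\|_1$.

For an orthonormal basis $(\phi_j)$ of $V_k$, set
\[
\hat F_y=\sum_j\Big(\frac1n\sum_{i=1}^n\phi_j(Z_i)\one\{Y_i=y\}\Big)T\phi_j.
\]
Since $\E\phi_j(Z)^2\le\Lambda$, the bias--variance decomposition gives
\[
\sum_y\E\|\hat F_y-F_y\|_{L^2(\nu')}^2\le\Lambda\big(e^{-k\delta/4}+K^k/n\big).
\]
Choose
\[
\theta=\frac{\min(\eps,\delta)}8,\qquad\zeta=\frac{\theta^2}K,\qquad
k=\Big\lceil\frac4\delta\log\frac{2K\Lambda}{\zeta^2}\Big\rceil,\qquad
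n=\Big\lceil\frac{2\Lambda K^{k+1}}{\zeta^2}\Big\rceil.
\]
This $n$ satisfies the stated bound, and Cauchy--Schwarz gives $\E\int\|\hat F-F\|_1\,d\nu'\le\zeta$.

Let $\hat p(w)$ be the normalized positive part of $\hat F(w)$, or $u$ if that part vanishes. Pointwise, $\|F\|_1\|\hat p-p\|_1\le2\|\hat F-F\|_1$. Hence $\E\|\hat p(W)-p(W)\|_1\le2\zeta$.

The learner predicts $G=(1-\theta)\hat p(W)+\theta u$. By Eq.~\eqref{eq:coarse}, $\E\,\CE\le2\zeta+2\theta\le\eps$. The logarithm is $(K/\theta)$-Lipschitz on $[\theta/K,1]$. Comparing $G$ with $(1-\theta)p(W)+\theta u$ therefore gives
\[
\E\,\KL(p(W)\|G)\le-\log(1-\theta)+2K\zeta/\theta\le4\theta\le\delta/2.
\]
So $\E\,\Ex\le\delta$.

\medskip\noindent\textbf{Maps with few values.}
Let $Z\sim\nu$ and draw $Y$ from $Z$. Pinsker's inequality gives $\E\|G-Z\|_1^2\le2\delta$. Thus $\|G-Z\|_1\le2\sqrt\delta$ with probability at least $1/2$. If the map takes at most $B$ values, Eq.~\eqref{eq:vol} bounds this probability by $B(4\sqrt\delta)^d$. Hence $B\ge\frac12(16\delta)^{-d/2}$. \qed

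\end{document}
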